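# Limits of Particle Diversity in Molecular Timing Channels with Common Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a diffusion-based molecular timing (DBMT) channel, releasing $M$ particles at once yields order $\log M$ bits per channel use, provided that the particles move independently. This work asks how far that proviso can be weakened. We study the one-dimensional slotted channel in which a fixed fraction $\rho$ of each particle's displacement variance comes from a Brownian motion shared by all particles. The Lévy delay of a single particle does not depend on $\rho$. As $M\to\infty$, the answer depends on how leftover particles are removed. If they are flushed at the end of the slot, the capacity per use is asymptotic to $\frac12\log M$ for $\rho=0$, but is at most $(110\rho+o(1))\log M$ for $0<\rho\le10^{-3}$, even when every arrival time is measured exactly. The diversity gain is therefore *discontinuous* at independence. If the particles instead have a deterministic lifetime, the gain survives. For $\rho\le2/3$ we show that the capacity per use is asymptotic to $(\gamma+\frac12)^{-1}\log M$, where $\gamma$ is the persistence exponent of Brownian motion above a frozen Brownian wall. In the same range we find the leading term of the lifetime-optimized capacity in bits per second.

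## I. Introduction

A molecular transmitter can convey a message through the instant at which it releases particles into a fluid. The receiver sees this instant after a random delay, which for one-dimensional diffusion is a Brownian first-passage time [2]. The capacity of such channels has been studied with drift [3], and with indistinguishable particles that may overtake one another [4].

Farsad, Murin, Eckford, and Goldsmith [1] obtained a memoryless DBMT channel by giving the particles a finite lifetime and separating transmissions accordingly. They then considered the simultaneous release of $M$ particles. Their analysis gives order $\log\log M$ bits per use for a receiver that records the first arrival, and about $\frac12\log M$ bits for one that averages the arrival times. Their general upper bound is linear in $M$. After optimizing the lifetime numerically, they observed poly-logarithmic growth in bits per second. Murin *et al.* [5] later compared the error exponents of first-arrival and last-arrival detectors.

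In [1] the gain is explained as a form of receiver diversity, since the particles follow independent paths. Particles released together may, however, share part of their motion. The fluid may jitter, or the body that carries the transmitter and the receiver may itself diffuse. Channel fluctuations due to diffusing devices were modeled in [6], and absorbed Brownian particles with a common noise term appear in credit risk [7]. Hass, Corwin, and Corwin [8] found that a shared random environment changes the *first* arrival among many particles, although a typical particle behaves as usual. We are not aware of capacity results for the timing channel with a shared motion.

In this work we let a fraction $\rho$ of the displacement variance be common to all particles, and let $M\to\infty$ with $\rho$ fixed. We consider two ways of clearing the medium. The first removes all particles when the slot ends, as in the slotted concentration channels reviewed in [1]. For this channel we show that the independence assumption cannot be relaxed at all without losing most of the gain. The coefficient of $\log M$ is $\frac12$ at $\rho=0$, yet it tends to zero as $\rho\downarrow0$ (Theorem 1). The second way is the deterministic lifetime of [1]. For this channel we prove matching lower and upper bounds for $\rho\le2/3$ (Theorem 2). They are attained by the last-arrival receiver, and they involve the exponent of Mallein and Miłoś [9].

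The first result rests on an exact identity. In the frame of the common motion, the receiver is a randomly moving wall. A change in the release time can be cancelled, to first order and in the *entire* arrival distribution, by a particular displacement of this wall. This is a linearized inverse first-passage problem (see [10] for the nonlinear problem). We show that for small $\rho$ the displacement is almost Lipschitz in mean square, so that a smoothed copy of it can be hidden in the wall's own fluctuations. Absorbing most of a perturbation into the driving noise and estimating the remainder is a method used by Hairer and Mattingly [11]. Our regularity estimate combines the path switching of Karlin and McGregor [12] with Gaussian hypercontractivity [13], [14].

Section II defines the channels. Section III reduces capacity upper bounds to total variation estimates. Sections IV and V treat the flushed and the finite-lifetime channels, and Section VI concludes. The longer proofs are in the appendices.

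## II. System Model and Problem Formulation

### A. Notation

We write $\log$ and $\ln$ for the binary and natural logarithms, $\mathrm{TV}$ for total variation distance, and $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. The symbol $\phi$ denotes a particle that is not received. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$. Constants $C$ may depend on $c$, $\rho$, fixed time horizons, and small exponents $\varepsilon$, but not on $M$ or on the mesh $\Delta$ introduced later. Throughout,
$$s_0=(\ln M)^{-2}.$$

### B. The DBMT Channel with Common Motion

A slot has length $\tau=\tau_x+\tau_n$. The transmitter releases all $M$ particles at one instant $T_x\in[0,\tau_x]$. We choose the unit of length so that a particle's displacement has variance one per second, and denote the distance to the receiver by $d=\sqrt c$. Our assumptions are as follows.

**A1)** Release and arrival times are exact, and the two clocks agree.

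**A2)** The receiver absorbs a particle on first contact.

**A3)** For a fixed $\rho\in[0,1)$, with $\sigma=\sqrt{1-\rho}$ and $\beta=\sqrt\rho$, the distance from particle $i$ to the receiver at age $t$ is
$$Z_i(t)=d+\sigma W_i(t)+\beta B(t). \tag{1}$$
Here $B,W_1,\dots,W_M$ are independent standard Brownian motions. They are unknown to both terminals and independent from slot to slot.

Only A3 differs from [1], which is the case $\rho=0$. Let $T_i$ be the first zero of $Z_i$. For every $\rho$, it has the Lévy distribution, with bounded density $f$ and distribution function
$$F(t)=\operatorname{erfc}\sqrt{c/(2t)}\le e^{-c/(2t)}.$$
In particular, $F(4s_0)$ is negligible.

**Definition 1.** In the *lifetime channel*, $\mathbf Y[i]=T_x+T_i$ if $T_i\le\tau_n$. In the *flushed channel*, $\mathbf Y[i]=T_x+T_i$ if $T_x+T_i\le\tau$. In both channels, $\mathbf Y[i]=\phi$ otherwise.

At $\rho=0$, the lifetime channel is the DBMT channel with diversity of [1]. The flushed channel is then the additive Lévy noise channel of [1], observed until the slot ends.

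### C. Capacity Formulation

Both channels are memoryless. Let $I_M$ and $I_M^{\rm fl}$ denote $\sup I(T_x;\mathbf Y)$ over input distributions, for the lifetime and the flushed channel respectively. These are the capacities per use. The capacities in bits per second are
$$\mathsf C_M(\tau_n)=\sup_{\tau_x}\frac{I_M}{\tau},\qquad \mathsf C_M^*=\sup_{\tau_n}\mathsf C_M(\tau_n),\qquad \mathsf C_M^{\rm fl}=\sup_{\tau_x,\tau_n}\frac{I_M^{\rm fl}}{\tau}.$$

### D. Known Results

We use three results from the literature.

*Hypercontractivity.* Let $U,U'$ be independent copies of a centered Gaussian process, let $0\le\varrho<1$, and let $\psi$ be a functional with values in $[0,1]$. Put $\bar\psi=\mathbb E[\psi(\sqrt{1-\varrho}\,U+\sqrt\varrho\,U')\mid U']$. Nelson's inequality [13] gives, for $m\ge1$,
$$\|\bar\psi\|_m\le(\mathbb E\bar\psi)^{1/(1+\varrho(m-1))}. \tag{2}$$
If $\psi$ is an indicator, $m>0$, and $\varrho(1+m)<1$, then Borell's reverse inequality [14] gives
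$$\|1/\bar\psi\|_m\le(\mathbb E\bar\psi)^{-1/(1-\varrho(1+m))}. \tag{3}$$

*Wedges* [15]. The exit time of planar Brownian motion from a wedge of angle $\vartheta$ has finite moments of all orders below $\pi/(2\vartheta)$.

*Persistence* [9, Theorem 1.1]. There is a constant $\gamma=\gamma(\rho)$ such that, for $y>0$ and $0\le a<a'\le\infty$, almost surely as $t\to\infty$,
$$\Pr\big\{y+\sigma W+\beta B>0\text{ on }[0,t],\ \ \sigma W(t)+\beta B(t)\in(a\sqrt t,a'\sqrt t)\ \big|\ B\big\}=t^{-\gamma+o(1)}. \tag{4}$$
It satisfies $\gamma(0)=\frac12$, and $\gamma(\rho)>\frac12$ for $\rho>0$. In [9] it is parametrized by $\beta/\sigma$.

## III. Capacity Bounds from Total Variation

For either channel, let $\omega(h)$ be the supremum of the total variation distances between the output laws of two inputs at most $h$ apart. The three lemmas of this section show that the capacity is controlled by the scale at which $\omega$ becomes small.

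**Lemma 1.** The capacity per use is at most $\sum_{j\ge0}\omega(2^{-j}\tau_x)$.

*Proof.* Apply the chain rule to the binary digits of $T_x/\tau_x$. Given the first $j$ digits, the two output laws selected by the next digit are within distance $w=\omega(2^{-j}\tau_x)$. Such a binary-input channel is a degraded version of an erasure channel with erasure probability $1-w$. It therefore carries at most $w$ bits. ∎

**Lemma 2.** For $0<h\le s$, the flushed channel satisfies
$$\omega(h)\le2MF(2s)+\sqrt M\,h/s. \tag{5}$$
Both channels satisfy $\omega(h)\le CM\sqrt h$ for all $h>0$, with $C$ depending only on $c$.

*Proof.* Consider two releases $h$ apart, at time $s$ after the later one. Ignoring absorption, the position vectors are Gaussian, with equal means and covariances $(s+h)\Sigma$ and $s\Sigma$ for a fixed matrix $\Sigma$. Their relative entropy is at most $Mh^2/(4s^2)$ nats. By Pinsker's inequality, the two systems can be coupled to agree from then on, except with probability $\sqrt M h/s$. An earlier arrival has probability at most $2MF(2s)$. This proves (5).

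In the lifetime channel, equal arrival times give different outputs only if a particle of the later release has its delay in $(\tau_n-h,\tau_n]$. This adds at most $Mh\sup f$. For the last claim, take $s=\sqrt h$ when $h\le1$. ∎

**Lemma 3.** The following hold for either channel, with $\tau_x,\tau_n$ allowed to depend on $M$.

(a) If $\kappa>0$ and $\omega(M^{-\kappa})\to0$, the capacity per use is at most $(\kappa+o(1))\log M+\log^+\tau_x$.

(b) Slots with $\tau\ge1$ carry $O(\log M)$ bits per second.

(c) Fix $\varepsilon\in(0,\frac12)$. Put $t=\tau_n$ for the lifetime channel and $t=\tau$ for the flushed channel. Slots with $t\le(1-2\varepsilon)c/(2\ln M)$ carry $O(1)$ bits per second.

*Proof.* In the sum of Lemma 1, at most $\kappa\log M+\log^+\tau_x+1$ arguments exceed $M^{-\kappa}$. At most $3\log M+1$ further arguments exceed $M^{-3}$, and each contributes $o(1)$. By Lemma 2, the remaining terms add up to $O(1)$. This gives (a). Bounding $\omega$ by $1$ above $M^{-3}$ gives (b).

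For (c), the probability that anything is received is at most $MF(t)$. Hence $\omega(h)\le(MF(t))^{1-\varepsilon}(CM\sqrt h)^\varepsilon$. By Lemma 1, the rate is at most
$$CMF(t)^{1-\varepsilon}t^{\varepsilon/2-1}\le CMe^{-(1-2\varepsilon)c/(2t)}\le C.\qquad∎$$

## IV. The Capacity of the Flushed Channel

The main result of this section is the following theorem. Its first part is elementary and serves as the point of comparison.

**Theorem 1.** Fix $c>0$ and $\rho$, and let $M\to\infty$. In the statements about $I_M^{\rm fl}$, also fix $\tau_x,\tau_n>0$.

(i) If $\rho=0$, then
$$I_M^{\rm fl}=\big(\tfrac12+o(1)\big)\log M,\qquad \mathsf C_M^{\rm fl}\ge\big(\tfrac14-o(1)\big)\frac{\ln M\log M}{c}.$$

(ii) If $0<\rho\le10^{-3}$, then
$$I_M^{\rm fl}\le(110\rho+o(1))\log M,\qquad \mathsf C_M^{\rm fl}\le(220\rho+o(1))\frac{\ln M\log M}{c}.$$

The proof of (ii) has four steps. Lemma 4 identifies the wall displacement that cancels a change of release time. Lemma 5 bounds the cost of using an inexact displacement. Lemma 6 shows that the exact one is regular. Lemma 7 combines these into a bound on $\omega$. In Sections IV-A and IV-B we assume $0<\rho\le10^{-3}$.

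### A. Reduction to a Moving Wall

Fix a power of two $L\ge\max(1,\tau)$. Consider inputs $t_x$ and $t_x+h$ with $h\le s_0$, and restart the clock at the instant $t_x+h+s_0$. The particles then have age $s=s_0+h$ or $s=s_0$. For any $s\in[s_0,2s_0]$ and $t\ge-s$, define
$$X_t=\sigma W(s+t),\qquad b_t=-d-\beta B(s+t).$$
We call $b$ the *wall*. The $M$ particles are independent copies of $X$. Let $T^s=\inf\{t>0:X_t\le b_t\}$, replaced by $\infty$ if it exceeds $L$. Arrivals before age $2s_0$ have negligible probability. Outside that event, the channel output is a function of the $M$ copies of $T^s$, and the function is the same for both inputs.

To avoid differentiating along a rough wall, we test for absorption only on the grid $\mathcal G=\{\Delta,2\Delta,\dots,L\}$, where $\Delta$ is a negative power of two. Let $K$ be the first $t\in\mathcal G$ with $X_t\le b_t$, or $\infty$ if there is none. A Brownian path becomes negative immediately after hitting zero, so $K\to T^s$ almost surely as $\Delta\to0$. Total variation is lower semicontinuous under weak convergence. It therefore suffices to prove bounds that are uniform in small $\Delta$.

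Write $p_t=\Pr\{K=t\mid b\}$ and $\nabla_u=\partial/\partial b_u$ for $u\in\mathcal G$. For fixed $\Delta$, each $p_t$ is positive and smooth in $(s,b)$, with bounded first derivatives. Lowering the wall is the same as raising the particle. Differentiating the Gaussian density of $X$ thus gives, for every vector $g$ indexed by $\{0\}\cup\mathcal G$ and every set $\mathcal A$,
$$-\sum_{u\in\mathcal G}g_u\nabla_u\Pr\{K\in\mathcal A\mid b\}=\frac1{\sigma^2}\mathbb E\Big[\Big(\frac{g_0X_0}{s}+\sum_{u\in\mathcal G}\frac{(g_u-g_{u-\Delta})(X_u-X_{u-\Delta})}{\Delta}\Big)\mathbb 1_{\{K\in\mathcal A\}}\,\Big|\,b\Big]. \tag{6}$$

Let $\Phi(t_1,\dots,t_M)\in[0,1]$ be a test function that vanishes whenever some $t_i\le2s_0$. Restricting to such test functions changes total variation by at most $2MF(4s_0)$, which is negligible. Put
$$\Psi(s,b)=\sum_{t_1,\dots,t_M}\Phi(t_1,\dots,t_M)\,p_{t_1}\cdots p_{t_M}.$$
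Our goal is to bound $\frac{d}{ds}\mathbb E\Psi$.

### B. The Compensating Displacement

Let $\xi(x)=\max(-1,\min(x,1))/(2s)$. For $u\in\mathcal G$ and a fixed wall, define
$$r_u=\mathbb E\big[\xi(X_0)\ \big|\ X_u=b_u,\ X_t>b_t\text{ for all }t\in\mathcal G,\ t<u\big]. \tag{7}$$
Let $\chi$ equal $0$ up to time $s_0$, equal $1$ from time $2s_0$, and be linear in between. Set $\tilde r_u=\chi(u)r_u$, with $\tilde r_u=0$ for $u\le0$. Note that $\tilde r_u$ depends on the wall only up to time $u$.

**Lemma 4.** The quantity $\mathbb E\big|\partial_s\Psi+\sum_u\tilde r_u\nabla_u\Psi\big|$ is negligible, uniformly in $s$, $\Delta$, and $\Phi$.

*Proof.* The density $n_s$ of $X_0$ satisfies
$$\partial_sn_s=-\frac{(xn_s)'}{2s}=-(\xi n_s)'+\zeta,$$
where $\zeta$ is supported on $|x|\ge1$ and $\int|\zeta|$ is negligible. The function $\pi_t(x)=\Pr\{K=t\mid X_0=x,b\}$ depends only on the differences $b_u-x$. Hence $\pi_t'=-\sum_u\nabla_u\pi_t$, and integration by parts gives
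$$\partial_sp_t=-\sum_u\int\xi n_s\nabla_u\pi_t+\int\zeta\pi_t.$$

Let $k_u(x)$ be the density of $X_u$ at $b_u$, on the event of no absorption before $u$, given $X_0=x$. By the Markov property, $\nabla_u\pi_t(x)$ equals $k_u(x)$ times a factor that does not depend on $x$. This factor is $0$ for $t<u$ and $1$ for $t=u$. For $t>u$, it is minus the probability that a particle started from $b_u$ at time $u$ is next absorbed at $t$. Since $r_u=\int\xi n_sk_u/\int n_sk_u$, we obtain the identity
$$\partial_sp_t+\sum_ur_u\nabla_up_t=\int\zeta\pi_t. \tag{8}$$
Consequently $|\partial_s\Psi+\sum_ur_u\nabla_u\Psi|\le M\int|\zeta|$.

It remains to replace $r$ by $\tilde r$. They differ by at most $1/s$, and only for $u\le2s_0$. The function $\Psi$ involves only those $p_t$ with $t>2s_0$, and these satisfy $\nabla_up_t\le0$ for such $u$. By (6) with $g\equiv1$,
$$\sum_{u\le2s_0}|\nabla_u\Psi|\le-M\sum_u\nabla_u\Pr\{K>2s_0\mid b\}=-\frac{M}{\sigma^2s}\mathbb E[X_0\mathbb 1_{\{K\le2s_0\}}\mid b].$$
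By the Cauchy–Schwarz inequality, the expectation of the right side is at most $CM\sqrt{F(4s_0)/s}$, which is negligible. ∎

For a vector $e$ indexed by $\{0\}\cup\mathcal G$, write $\operatorname{osc}(e,\ell)=\max_{|t-u|\le\ell}|e_t-e_u|$.

**Lemma 5.** For every $\varepsilon\in(0,\frac12)$, every wall, and every $e$ with $e_0=0$,
$$\Big|\sum_ue_u\nabla_u\Psi\Big|\le C\sqrt{M/s}\,\sum_\ell\ell^{-1/2-\varepsilon}\operatorname{osc}(e,2\ell),$$
where $\ell$ runs over the powers of two in $[\Delta,L]$. The constant does not depend on the wall.

*Proof.* See Appendix A. ∎

**Lemma 6.** For large $M$, uniformly in $s$ and $\Delta$, any $t,t'\in\{0\}\cup\mathcal G$ with $\ell=|t-t'|\le1/M$ satisfy
$$\|\tilde r_t-\tilde r_{t'}\|_2\le\ell^{1-43.5\rho},\qquad\|\tilde r_t-\tilde r_{t'}\|_8\le\ell^{0.83}.$$

*Proof.* See Appendix B. ∎

### C. Bounds on the Capacity

**Lemma 7.** For $0<\rho\le10^{-3}$, the flushed channel satisfies $\omega(M^{-110\rho})\to0$, uniformly over slots with $\tau\le L$.

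*Proof.* Let $\delta$ be the largest power of two not exceeding $M^{-5/2}$, and take $\Delta\le\delta$. Define a delayed interpolation of $\tilde r$ by setting $g_{j\delta}=\tilde r_{(j-1)\delta}$ and making $g$ linear between multiples of $\delta$. Put $e=g-\tilde r$, so that $g_0=e_0=0$.

The wall is determined by $b_0\sim\mathscr N(-d,\rho s)$ and the independent increments $\eta_u=b_u-b_{u-\Delta}\sim\mathscr N(0,\rho\Delta)$. Only the law of $b_0$ depends on $s$, and its score has absolute mean at most $1/s$. Lemma 4 therefore gives
$$\Big|\frac d{ds}\mathbb E\Psi\Big|\le\frac1s+\Big|\mathbb E\sum_ug_u\nabla_u\Psi\Big|+\mathbb E\Big|\sum_ue_u\nabla_u\Psi\Big|+o(1). \tag{9}$$

For the second term, note that $\sum_ug_u\nabla_u\Psi=\sum_u(g_u-g_{u-\Delta})\,\partial\Psi/\partial\eta_u$. The coefficient $g_u-g_{u-\Delta}$ depends on the wall only up to time $u-\Delta$. Gaussian integration by parts, orthogonality of martingale increments, and Lemma 6 yield
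$$\Big|\mathbb E\sum_ug_u\nabla_u\Psi\Big|=\Big|\mathbb E\Big[\Psi\sum_u\frac{(g_u-g_{u-\Delta})\eta_u}{\rho\Delta}\Big]\Big|\le\Big(\sum_{j=0}^{L/\delta-1}\frac{\|\tilde r_{j\delta}-\tilde r_{(j-1)\delta}\|_2^2}{\rho\delta}\Big)^{1/2}\le C\delta^{-43.5\rho}.$$
This is $O(M^{108.75\rho})$.

For the third term, Lemma 6 shows that the largest increment of $\tilde r$ over the dyadic intervals of length $\ell\le2\delta$ has $L^8$ norm at most $(L/\ell)^{1/8}\ell^{0.83}=C\ell^{0.705}$. Any grid interval is a union of dyadic intervals, with at most two of each length. Hence $\mathbb E\operatorname{osc}(\tilde r,\ell)\le C\ell^{0.705}$ for $\ell\le2\delta$. Moreover, $\max|e|\le\operatorname{osc}(\tilde r,2\delta)$, and the slope of $g$ is at most $\operatorname{osc}(\tilde r,\delta)/\delta$ in absolute value. It follows that
$$\mathbb E\operatorname{osc}(e,\ell)\le C\min(\ell,\delta)^{0.705}.$$
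By Lemma 5 with $\varepsilon=0.001$, the third term in (9) is at most $C\sqrt{M/s}\,\delta^{0.204}=o(1)$.

Thus $|\frac d{ds}\mathbb E\Psi|\le CM^{108.75\rho}$. Integrating over $[s_0,s_0+h]$, with $h\le M^{-110\rho}$, and letting $\Delta\to0$ proves the lemma. ∎

*Proof of Theorem 1.* For (ii), Lemmas 7 and 3(a) give the bound on $I_M^{\rm fl}$, uniformly over slots of bounded length. By Lemma 3(b) and (c), only slots with $(1-2\varepsilon)c/(2\ln M)<\tau<1$ need be considered for $\mathsf C_M^{\rm fl}$. Divide by $\tau$ and let $\varepsilon\downarrow0$.

For (i), inequality (5) with $s=s_0$ gives $\omega(M^{-\kappa})\to0$ for every $\kappa>\frac12$, so Lemma 3(a) gives the upper bound. For the lower bound, the number of received particles is binomial with parameters $M$ and $F(\tau-t_x)$. Since $f$ is bounded away from zero on $[\tau_n,\tau]$, Chebyshev's inequality shows that this count distinguishes inputs spaced $M^{-1/2+\varepsilon}$ apart with vanishing error probability. Fano's inequality gives the claim on $I_M^{\rm fl}$.

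Finally, take $\tau_n=c/\ln M$ and $\tau_x=s_0$. Both $F$ and $f$ are then $M^{-1/2+o(1)}$ on $[\tau_n,\tau]$, and the count distinguishes inputs spaced $M^{-1/4+\varepsilon}$ apart. This gives the bound on $\mathsf C_M^{\rm fl}$. ∎

**Remark 1.** Small values of $\rho$ are natural. Glucose has a diffusion coefficient of about $600\ \mu\mathrm m^2/\mathrm s$ in water [1]. The Stokes–Einstein value for a body of radius $1\ \mu\mathrm m$ is about $0.25\ \mu\mathrm m^2/\mathrm s$. These figures correspond to $\rho\approx4\times10^{-4}$. Theorem 1 is asymptotic, however, and does not say how large $M$ must be before the loss appears.

## V. The Capacity of the Lifetime Channel

A deterministic lifetime stops the arrivals at the instant $T_x+\tau_n$, and no motion of the wall can move this cutoff. The wall can still obscure it, by retreating from the particles shortly beforehand. Lemma 8 measures this effect. Lemma 9 bounds what the earlier arrivals can reveal. Theorem 2 then gives the capacity.

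### A. The Arrivals Near the Cutoff

Define
$$\alpha=\alpha(\rho)=\gamma(\rho)+\tfrac12.$$
For $a=0$ and $a'=\infty$, the event in (4) has unconditional probability of order $t^{-1/2}$. Applying (3) with $\varrho=\rho$ and Markov's inequality, and then letting $m\downarrow0$, gives $\gamma\le1/(2-2\rho)$. Hence
$$1\le\alpha\le\frac{2-\rho}{2-2\rho}, \tag{10}$$
and the first inequality is strict for $\rho>0$. In particular, $\alpha\le2$ when $\rho\le2/3$.

Let $\mu$ be the conditional law of $T_1$ given $B$. In the next two lemmas, $\rho\in[0,1)$ is fixed, and $\tau_n=\tau_n(M)$ is a bounded sequence such that
$$\frac{c}{2\sigma^2\tau_n\ln M}\to x\in[0,\infty). \tag{11}$$
A fixed lifetime corresponds to $x=0$.

**Lemma 8.** For fixed $\kappa>0$,
$$\mu\big((\tau_n-M^{-\kappa},\tau_n]\big)=M^{-x-\alpha\kappa+o(1)},$$
where $o(1)$ tends to zero in probability.

*Proof.* See Appendix C. ∎

**Lemma 9.** For fixed $\kappa>\max(0,(1-x)/2)$, the lifetime channel satisfies, uniformly in $\tau_x$,
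$$\omega(M^{-\kappa})\le\mathbb E\min\big\{1,\,M\mu\big((\tau_n-M^{-\kappa},\tau_n]\big)\big\}+o(1).$$

*Proof.* See Appendix D. ∎

### B. Matching Bounds

**Theorem 2.** Fix $c>0$ and $0\le\rho\le2/3$. As $M\to\infty$, for fixed $\tau_x,\tau_n>0$,
$$I_M\sim\frac{\log M}{\alpha},\qquad\mathsf C_M(\tau_n)\sim\frac{\log M}{\alpha\tau_n}.$$
When the lifetime is also optimized,
$$\mathsf C_M^*\sim\frac{1-\rho}{2\alpha c}\,\ln M\log M.$$
All three are achieved asymptotically by a receiver that records only the last arrival. In the third case one may take $\tau_n=c/((1-\rho)\ln M)$.

*Proof.* Assume (11). Suppose first that $x<1$, and let $h=M^{-\kappa}$ with $0<\kappa<(1-x)/\alpha$. Given $B$, the delays are independent. By Lemma 8, the last arrival therefore lies in $(T_x+\tau_n-h,\,T_x+\tau_n]$ with probability tending to one. It thus distinguishes inputs spaced $h$ apart. For $s_0\le\tau_x\le C$, Fano's inequality gives
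$$I_M\ge\Big(\frac{1-x}{\alpha}-o(1)\Big)\log M. \tag{12}$$

Next let $x$ be arbitrary and $\kappa>(1-x)^+/\alpha$. Since $\alpha\le2$, Lemma 9 applies, and Lemma 8 gives $\omega(M^{-\kappa})\to0$. By Lemma 3(a), uniformly in $\tau_x$,
$$I_M\le\Big(\frac{(1-x)^+}{\alpha}+o(1)\Big)\log M+\log^+\tau_x. \tag{13}$$
Taking $x=0$ proves the first claim. It also proves the second, with $\tau_x=s_0$ for achievability.

For the third claim, (12) with $x=\frac12$ and $\tau_x=s_0$ gives the lower bound. By Lemma 3(b) and (c), any asymptotically optimal sequence of slots then has $\tau<1$ and $\tau_n>c/(4\ln M)$ for large $M$. Every subsequence thus has a further subsequence satisfying (11). Along it, (13) bounds the rate by
$$\Big(\frac{2\sigma^2x(1-x)^+}{\alpha c}+o(1)\Big)\ln M\log M.$$
Since $x(1-x)^+\le\frac14$, this matches the lower bound. ∎

**Remark 2.** By (10), the constants in Theorem 2 are continuous at $\rho=0$, although they are strictly smaller for every $\rho>0$. The two channels differ only in whether particles are removed at a fixed age or at a fixed clock time. Under weak common motion, the first rule retains almost $\log M$ bits per use, while the second retains only an $O(\rho)$ fraction of that.

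**Remark 3.** The lower bounds in Theorem 2 hold for all $\rho<1$. The restriction $\rho\le2/3$ is used only in the converse.

## VI. Conclusions and Future Work

We examined how far the diversity gain of [1] extends beyond independent particles, in a model that leaves the single-particle channel unchanged. With end-of-slot flushing, the coefficient of $\log M$ drops from $\frac12$ at $\rho=0$ to at most $110\rho$ for $0<\rho\le10^{-3}$, and no receiver can recover the loss. With a deterministic lifetime and $\rho\le2/3$, the coefficient is exactly $1/(\gamma+\frac12)$, and no receiver improves on the last arrival to leading order.

Several questions remain open. We have not proved a matching lower bound for the flushed channel with $\rho>0$, and we do not know whether its coefficient of $\log M$ is positive. The constants $110$ and $10^{-3}$ have not been optimized. The converse of Theorem 2 is open for $\rho>2/3$. Finally, exponential degradation, which is proposed in [1] as a more realistic model, has no sharp cutoff. It would be useful to know whether it suffers the same discontinuity as the flushed channel.

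## Appendix A: Proof of Lemma 5

Fix the wall. All expectations in this appendix are over the particles. Put $S(t)=\sum_ue_u\nabla_u\ln p_t$. Then $\mathbb ES(K)=0$, and
$$\Big|\sum_ue_u\nabla_u\Psi\Big|=\Big|\mathbb E\Big[\Phi\sum_{i=1}^MS(K_i)\Big]\Big|\le\sqrt M\,\|S(K)\|_2.$$

Fix an outcome $t$ and let $w_u=-\nabla_u\ln p_t$. We have $w_u\ge0$ for $u<t$ and $w_u=0$ for $u>t$. Formula (6) with $g\equiv1$ gives
$$\Big|\sum_uw_u\Big|\le\frac{\mathbb E[\,|X_0|\mid K=t]}{\sigma^2s}. \tag{14}$$

Let $\Lambda$ be the Hölder seminorm of $X$ on $[0,L]$ with exponent $\frac12-\varepsilon$, so that $\|\Lambda\|_2\le C$. For finite $t$ and dyadic $\ell\in[\Delta,t]$, apply (6) with $g_u=\min(1,(t-u)^+/\ell)$. Since $g_t=0$, only nonnegative weights contribute, and
$$\sum_{u\le t-\ell}w_u\le\frac1{\sigma^2}\mathbb E\Big[\frac{X_0}s-\frac{X_t-X_{t-\ell}}\ell\,\Big|\,K=t\Big]\le\frac1{\sigma^2}\mathbb E\Big[\frac{|X_0|}s+\Lambda\ell^{-1/2-\varepsilon}\,\Big|\,K=t\Big]. \tag{15}$$

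Now write $-S(t)=e_t\sum_uw_u+\sum_{u<t}(e_u-e_t)w_u$, and group the last sum according to $\ell\le t-u<2\ell$. Since $e_0=0$, we have $\max|e|\le\operatorname{osc}(e,L)$. Inequalities (14) and (15) give
$$|S(t)|\le C\sum_\ell\operatorname{osc}(e,2\ell)\;\mathbb E\Big[\frac{|X_0|}s+\Lambda\ell^{-1/2-\varepsilon}\,\Big|\,K=t\Big].$$
This also holds for $t=\infty$, because all $w_u$ are then nonnegative and (14) suffices. The conditional Jensen inequality, Minkowski's inequality, and $\|X_0/s\|_2\le s^{-1/2}$ finish the proof. ∎

## Appendix B: Proof of Lemma 6

Let $q\in\{2,8\}$, let $t'=t-\ell$, and fix a small $\varepsilon>0$. We may assume $t\ge s_0$, since otherwise both values of $\tilde r$ vanish. Put
$$v=t'-\ell,\qquad H=\ell^{1/2-\varepsilon}.$$
For large $M$, the time $v$ is a grid point with $v\ge s_0/2$, and $1/s_0\le\ell^{-\varepsilon}$. The factor $\chi$ contributes at most $\ell/s_0^2$ to the increment, so it is enough to estimate $r_t-r_{t'}$. We write $O(\ell^\infty)$ for a quantity that is $O(\ell^k)$ for every $k$.

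### 1) Bridges

For $u\in\mathcal G$ and $y\ge0$, let $Z^{u,y}$ be the gap $X-b$ on $[-s,u]$, conditioned, given $B$, to equal $y$ at time $u$. It is the sum of the linear function from $d$ to $y$ and the process $\sigma W^\circ+\beta B^\circ$. Here $W^\circ$ and $B^\circ$ are the standard bridges derived from $W$ and $B$ on this interval. Unconditionally, $Z^{u,y}$ is therefore a standard Brownian bridge from $d$ to $y$.

Say that the bridge *survives* if it is positive at all grid times before $u$. Let $Q(u,y)$ be the probability of survival given $B$. For $0<y\le1$, we have $\mathbb EQ(u,y)\ge1-e^{-2dy/(s+u)}\ge y/C$. By (3),
$$\|1/Q(u,y)\|_{3q}\le Cy^{-\nu},\qquad\nu=\frac1{1-(3q+1)\rho}. \tag{16}$$

Let $R(y)$ be the mean of $\xi(X_0)$ for the bridge $Z^{v,y}$, given $B$ and survival. For $u\in\{t,t'\}$, let $\lambda_u$ be the law of $Z^{u,0}_v$, given $B$ and survival. The Markov property gives
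$$r_t-r_{t'}=\iint\big(R(y)-R(y')\big)\,\lambda_t(dy)\,\lambda_{t'}(dy'). \tag{17}$$

### 2) Path switching

Take bridges $Z^{v,y}$ and $Z^{v,y'}$ that are independent given $B$. Let $N(y,y')$ be the probability, given $B$, that both survive and that they do not meet on $[0,v]$.

Read backward in time, the two bridges are continuous strong Markov processes with the same transitions. If they meet in $[0,v]$, exchange their remaining pieces at the first meeting. This preserves their joint law and the event that both survive, and it exchanges the two values of $X_0$. Pairs that meet therefore contribute nothing to $R(y)-R(y')$. Since $|\xi|\le1/(2s)$,
$$|R(y)-R(y')|\le\frac1s\min\Big\{1,\frac{N(y,y')}{Q(v,y)Q(v,y')}\Big\}. \tag{18}$$

### 3) The probability of not meeting

Let $0<y<y'\le H$. Unconditionally, the reversed pair is a planar Brownian bridge whose coordinates have correlation $\rho$. Consider its first $s^2$ units of time, noting that $s^2\le v$. On this interval, its density relative to the corresponding planar Brownian motion is a ratio of Gaussian kernels. This ratio is at most $2\exp(C|\mathbf z|/s)$, where $\mathbf z$ is the displacement, so all its moments are bounded. By Hölder's inequality, an event of probability $p$ for the Brownian motion has probability at most $Cp^{1-\varepsilon}$ for the bridge.

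Except with probability $O(\ell^\infty)$, the Brownian motion moves less than $H$ during every time interval of length $\ell\ge\Delta$. Survival on the grid without meeting then confines it to the wedge $\{(z,z'):z>-H,\ z'>z\}$.

The correlation between $z$ and $z'-z$ is $-\sqrt{(1-\rho)/2}$. After whitening, the wedge thus has angle $\vartheta=\arccos\sqrt{(1-\rho)/2}$, which satisfies
$$2\vartheta=\frac\pi2+\arcsin\rho\le\frac\pi2(1+\rho).$$
The starting point is within $CH$ of the apex. Moving it to a point on the bisector, at a distance equal to a large constant times $H$, can only delay the exit. Brownian scaling, Spitzer's theorem, and Markov's inequality now bound the probability of staying in the wedge by $C(H/s)^{\pi/\vartheta-\varepsilon}$. Hence
$$\mathbb EN(y,y')\le C\ell^{2/(1+\rho)-O(\varepsilon)}.$$

The difference of the two bridges is independent of the pair formed by their sum and $B$. In the sum, $B^\circ$ accounts for the fraction $\varrho=2\rho/(1+\rho)$ of the variance. Averaging over the difference and applying (2) with $m=3q$, we obtain
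$$\|N(y,y')\|_{3q}\le C\ell^{\,2/(1+(6q-1)\rho)-O(\varepsilon)}. \tag{19}$$
By symmetry, this also holds for $y'<y$.

### 4) The gap at time $v$

Fix $u\in\{t,t'\}$. Apply the exchange of step 2 to $Z^{u,0}$ and $Z^{u,\sqrt\ell}$, now at their first meeting in $[v,u]$. Paths that do not meet stay ordered. Therefore
$$\lambda_u((H,\infty))\le\frac{\Pr\{Z_v^{u,\sqrt\ell}>H\mid B\}}{Q(u,\sqrt\ell)}.$$
By a Gaussian tail bound, the numerator has mean $O(\ell^\infty)$. The left side is at most one, so its $q$-th power is at most the square root of the right side. The Cauchy–Schwarz inequality and (16) give
$$\|\lambda_u((H,\infty))\|_q=O(\ell^\infty). \tag{20}$$

Given $B$, and before conditioning on survival, $Z_v^{u,0}$ has a Gaussian density $n$ with variance $\varsigma^2\in[\sigma^2\ell/2,\,2\ell]$. Its mean $\bar y$ satisfies $|\bar y|\le H$, except with probability $O(\ell^\infty)$. The probability of survival given $B$ and $Z_v^{u,0}=y$ is nondecreasing in $y$, because increasing $y$ raises the entire path. The density of $\lambda_u$ at $y$ is therefore at most
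$$\frac{n(y)}{\int_y^\infty n}\le\frac1\varsigma\Big(1+\frac{|y-\bar y|}\varsigma\Big).$$
Outside the exceptional event, it follows that
$$\frac{d\lambda_u}{dy}\le C\ell^{-1/2-\varepsilon}\ \text{ on }[0,H],\qquad\lambda_u([0,\ell^{3/2}])\le C\ell^{1-\varepsilon}. \tag{21}$$

### 5) Combining the estimates

Insert (18), (20), and (21) into (17). The inequalities of Minkowski and Hölder give
$$s\|r_t-r_{t'}\|_q\le C\ell^{1-\varepsilon}+C\ell^{-1-2\varepsilon}\iint_{[\ell^{3/2},H]^2}\|N(y,y')\|_{3q}\Big\|\frac1{Q(v,y)}\Big\|_{3q}\Big\|\frac1{Q(v,y')}\Big\|_{3q}\,dy\,dy'.$$
We have $\int_{\ell^{3/2}}^Hy^{-\nu}dy\le C\ell^{-3(\nu-1)/2}$. Thus (16) and (19) imply $\|r_t-r_{t'}\|_q\le C\ell^{a_q-O(\varepsilon)}$, where
$$a_q=\frac2{1+(6q-1)\rho}-1-\frac{3(3q+1)\rho}{1-(3q+1)\rho}.$$
For $0<\rho\le10^{-3}$,
$$a_2\ge1-22\rho-\frac{21\rho}{0.993}>1-43.5\rho,\qquad a_8\ge\frac2{1.047}-1-\frac{0.075}{0.975}>0.83.$$
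Choose $\varepsilon$ small in terms of $\rho$. Since $\ell\le1/M$, the constants are absorbed for large $M$. ∎

## Appendix C: Proof of Lemma 8

All $o(1)$ terms below tend to zero in probability. Put
$$h=M^{-\kappa},\qquad u=(\ln M)^{-3},\qquad z_0=(\ln M)^{-1/2},\qquad t_1=\tau_n-h,\qquad t_0=t_1-u.$$
By (11), $t_0/\tau_n\to1$ and $1/t_0=O(\ln M)$.

Condition on $B$. Let $k(z)$ be the density of $Z_1(t_0)$ on the event $\{T_1>t_0\}$. Let $k'(z,y)$ be the transition density of $Z_1$ from time $t_0$ to time $t_1$, with killing at zero. Let $a(y)$ be the probability of absorption by time $\tau_n$, starting from $y$ at time $t_1$. Then
$$\mu((t_1,\tau_n])=\iint k(z)\,k'(z,y)\,a(y)\,dz\,dy. \tag{22}$$

Write $k(z)=n(z)Q(z)$, where $n$ is the $\mathscr N(d+\beta B(t_0),\sigma^2t_0)$ density and $Q(z)$ is the conditional probability that the bridge to $z$ stays positive. Since $B(t_0)/\sqrt{t_0}$ is standard normal, $n(z)=M^{-x+o(1)}$ uniformly on $[0,z_0]$. Also, $n\le M^{o(1)}$ everywhere. The function $Q$ is nondecreasing, and $\mathbb EQ(\sqrt u)\ge\sqrt u/C$. Inequality (3), with small $m$, therefore gives $Q(\sqrt u)=M^{-o(1)}$.

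The kernel $k'$ is likewise a Gaussian density times a bridge probability. Reversing time shows that $z\mapsto k'(z,y)$ is the killed density, at time $u$, of the process
$$y+\sigma W(t)+\beta\big(B(t_1-t)-B(t_1)\big).$$
By Brownian scaling, (4) applies to this reversed process, with convergence in probability.

*Upper bound.* Let $H=h^{1/2-\varepsilon}$. With probability tending to one, two parts of (22) are negligible. The first is $y>H$, where $a(y)$ is uniformly negligible. The second is $y\le H$ and $z>z_0$, which the reversed process reaches with negligible probability because $z_0^2/u=(\ln M)^2$. For $y\le H$, monotonicity in the starting point and (4) give
$$\int k'(z,y)\,dz\le(u/H^2)^{-\gamma+o(1)}.$$
Here we have dropped the endpoint condition from (4), taken with $a=0$ and $a'=\infty$. This costs only a factor $M^{o(1)}$. Indeed, given $B$, survival and a positive displacement are both increasing events in $W$, so they are positively correlated by the FKG inequality [9, Fact 2.1]. The conditional probability of a positive displacement is a positive random variable whose law does not depend on $M$.

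Consequently (22) is at most $M^{-x+o(1)}h^{1/2-\varepsilon+(1-2\varepsilon)\gamma}$. Now let $\varepsilon\downarrow0$.

*Lower bound.* Restrict (22) to $y\in[\sqrt h,2\sqrt h]$ and $z\in[\sqrt u,3\sqrt u]$. On this range, $k(z)=M^{-x+o(1)}$. By (4), the reversed process started from $\sqrt h$ survives, with displacement in $(\sqrt u,2\sqrt u)$, with probability $h^{\gamma+o(1)}$. Translating these paths upward shows that the integral of $k'(z,y)$ over our range of $z$ is at least $h^{\gamma+o(1)}$, uniformly in $y$.

Finally, $a(y)$ is at least the conditional probability that $Z_1(\tau_n)-Z_1(t_1)\le-2\sqrt h$. This is a positive random variable whose law does not depend on $M$. Hence (22) is at least $M^{-x+o(1)}h^{1/2+\gamma}$. ∎

## Appendix D: Proof of Lemma 9

Consider inputs $t_x$ and $t_x+h$ with $h\le M^{-\kappa}$. In both outputs, erase the arrivals after time $t_x+\tau_n$. The first output is unchanged. The second changes only if some delay lies in $(\tau_n-h,\tau_n]$, and the probability of this is at most the expectation in the lemma. It remains to show that the two truncated outputs are at total variation distance $o(1)$.

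Use the representation of Section IV-A, without the grid. The age $s$ ranges over $[s_0,s_0+h]$, and the remaining horizon is $\tau_n-h-s_0$. Earlier arrivals are negligible. The two laws of the wall are within distance $h/s_0=o(1)$, so we may use the wall of age $s_0$ for both inputs.

Fix this wall. The $M$ outputs are then independent, and each is generated from $X_0\sim\mathscr N(0,\sigma^2s)$ by a kernel that does not depend on $s$. Let $S$ be the score of $X_0$ with respect to $s$. It satisfies $\mathbb ES=0$ and $\|S\|_m\le C_m/s$ for every $m$. Let $A$ be the event that a given particle is received, and let $p=\Pr\{A\mid b\}$. The Fisher information $J$ of one output is at most $\mathbb ES^2$. Since all particles that are not received give the same output, it also satisfies
$$J\le\mathbb E[S^2\mathbb 1_A]+\frac{(\mathbb E[S\mathbb 1_A])^2}{1-p}\le\frac{\mathbb E[S^2\mathbb 1_A]}{1-p}.$$
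Use the first bound when $p>\frac12$, and the second together with Hölder's inequality otherwise. In both cases $J\le Cs^{-2}p^{1-\varepsilon}$.

Over the horizon, the wall stays below $-d+\sqrt{\tau_n}\,V$, where $V$ is a random variable whose law does not depend on $M$. The age of a particle never exceeds $\tau_n$. The reflection principle and (11) give, uniformly in $s$ and $h$,
$$p\le2\exp\Big(-\frac{\big((d/\sqrt{\tau_n}-V)^+\big)^2}{2\sigma^2}\Big)=M^{-x+o(1)},$$
where $o(1)$ tends to zero in probability. Given the wall, the total variation distance is therefore at most
$$\int_{s_0}^{s_0+h}\sqrt{MJ}\,ds\le M^{-\kappa+(1-(1-\varepsilon)x)/2+o(1)}.$$
For small $\varepsilon$, this tends to zero in probability. Total variation is bounded by one, so averaging over the wall completes the proof. ∎
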